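# A telescoping proof of the gradient structure in linear predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kögel and Findeisen (2011) split the gradient of a linear-quadratic predictive control cost into three terms that are cheap to evaluate. We give a short proof of their theorem. A telescoping sum removes the state weights from the cost, and the three terms then follow from the product rule. For $n$ states, $p\le n$ inputs and horizon $N$, we obtain their bounds of $O(Nn^2p)$ operations offline and $O(Nnp)$ per gradient. As in the original proof, these counts refer to state coordinates, fixed beforehand, in which the system matrix is sparse. We also give a short proof of their result on the conditioning of the problem.

**Keywords:** Model predictive control, Fast Gradient method, Computational methods, Telescoping sums.

## 1. INTRODUCTION

A predictive controller for a linear plant with quadratic cost and bounded inputs solves a quadratic program at every sampling instant. On embedded hardware this is often done with the Fast Gradient method, see Nesterov (2004); Richter et al. (2009). Most of the work in each iteration goes into the gradient.

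There are two main ways to obtain it. One can store the Hessian and multiply by it, which takes $O(N^2p^2)$ operations. Andersson et al. (2013) and Frison (2016) study how to form this matrix efficiently. Alternatively, one can propagate a costate backwards, which takes $O(Nn^2)$ operations for $p\le n$, see Bertsekas (1995).

Kögel and Findeisen (2011) reduce the latter count to $O(Nnp)$, in coordinates where the system matrix is sparse. Their proof uses backward induction to establish a six-term expression for the remaining cost, with six recursively defined coefficients. The shortest alternative we know combines the costate equations with a sweep substitution and a further induction, see Section 4.3.

In this paper we simplify the cost before differentiating it. After one summation, the terms that depend on the inputs are only linear in the states, and the theorem can be read off. No costate and no inductive expression for the remaining cost is needed.

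The summation is a known device. It is the cost rotation of dissipativity theory, see Grüne (2021). It is also the performance difference lemma of Kakade and Langford (2002), with the zero input as reference policy; Fazel et al. (2018) give a linear-quadratic version. The recursions and the use of sparse coordinates are those of Kögel and Findeisen (2011). Our contribution is the proof, and the algorithm remains theirs.

Section 2 fixes the setting and Section 3 states the main theorem. Section 4 treats memory, conditioning and the costate argument. Section 5 gives an example, and Section 6 concludes. Both theorems are proved in Appendix A.

## 2. PROBLEM STATEMENT

Given a measured state $\mathbf x_k\in\mathbb R^n$ and inputs $\underline{\mathbf v}=(\mathbf v_0,\dots,\mathbf v_{N-1})$ with $\mathbf v_j\in\mathbb R^p$, the predicted states are

$$\mathbf z_{j+1}=A\mathbf z_j+B\mathbf v_j,\qquad \mathbf z_0=\mathbf x_k. \tag{1}$$

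The controller minimizes

$$J(\underline{\mathbf v})=\sum_{j=0}^{N-1}\ell_j+\frac12\mathbf z_N^TP\mathbf z_N,\qquad
\ell_j=\frac12\begin{pmatrix}\mathbf z_j\\ \mathbf v_j\end{pmatrix}^T\begin{pmatrix}Q&S^T\\ S&R\end{pmatrix}\begin{pmatrix}\mathbf z_j\\ \mathbf v_j\end{pmatrix}, \tag{2}$$

subject to box constraints on the inputs. The matrices $P,Q,R$ are symmetric. Nothing more is assumed about the weights until Section 4.2.

We write $H$ for the Hessian of $J$, and $L$ and $\mu$ for its largest and smallest eigenvalues. An iteration of the Fast Gradient method consists of an extrapolation and a projected gradient step. For box constraints, the projection clips each entry to its interval.

Effort is measured in exact arithmetic operations. Like Kögel and Findeisen (2011), who use the real Jordan form, we choose the state coordinates once and do not count this choice.

We use the rational canonical form: every real square matrix is similar over $\mathbb R$ to a block diagonal matrix of companion matrices (Hoffman and Kunze, 1971, Section 7.2). A companion block of size $d$ has at most $2d-1$ non-zero entries. Hence, for every plant, we can choose coordinates in which

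$$A\text{ has fewer than }2n\text{ non-zero entries.} \tag{3}$$

Expressing the state and all data in these coordinates leaves $J(\underline{\mathbf v})$ unchanged.

## 3. GRADIENT DETERMINATION

The main result is Theorem 1 of Kögel and Findeisen (2011). We state explicitly the coordinate convention that they introduce in their proof.

**Theorem 1.** *(Structure of gradient)* Consider (1) and (2). There are matrices $V_i\in\mathbb R^{p\times p}$ and $T_i\in\mathbb R^{p\times n}$, independent of $\mathbf x_k$ and $\underline{\mathbf v}$, and functions $W_i$ such that

$$\frac{\partial J(\underline{\mathbf v})}{\partial\mathbf v_i}=V_i\mathbf v_i+T_i\mathbf z_i+W_i(\mathbf v_{i+1},\dots,\mathbf v_{N-1}) \tag{4}$$

for all $\mathbf x_k$, all $\underline{\mathbf v}$ and $i=0,\dots,N-1$. If $p\le n$ and the coordinates are chosen as in (3), then $\{V_j\}$ and $\{T_j\}$ can be computed in $O(Nn^2p)$ operations. Given $\{T_j\}$ and $\underline{\mathbf v}$, the values $\{W_j\}$ can then be computed in $O(Nnp)$ operations.

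The proof is in Appendix A.1. It leads to the following two sweeps.

**Algorithm 1** Gradient determination

**Require:** $\mathbf x_k$, $\underline{\mathbf v}$, $\{T_j\}$, $\{V_j\}$

1. Set $\mathbf z=\mathbf x_k$ and $\mathbf s=\mathbf 0$.
2. For $i=0,\dots,N-1$: set $\mathbf g_i=V_i\mathbf v_i+T_i\mathbf z$, then $\mathbf z\leftarrow A\mathbf z+B\mathbf v_i$.
3. For $i=N-1,\dots,0$: set $\mathbf g_i\leftarrow\mathbf g_i+B^T\mathbf s$, then $\mathbf s\leftarrow A^T\mathbf s+T_i^T\mathbf v_i$.
4. Return $\nabla J(\underline{\mathbf v})=(\mathbf g_0,\dots,\mathbf g_{N-1})$.

**Corollary 2.** *(Effort per iteration)* Let $p\le n$, let (3) hold and let $\{V_j,T_j\}$ be given. Then the gradient, and the projected gradient step for box constraints, take $O(Nnp)$ operations.

**Proof.** By (4) and (A.4), Algorithm 1 returns the gradient. It uses $O(N)$ matrix-vector products, each with a matrix that has $O(np)$ non-zero entries. Taking the step and clipping it adds $O(Np)$ operations. □

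**Remark 3.** *(Coordinates)* Formula (4) holds in any coordinates. For a dense $A$ and $p\le n$, the same recursions take $O(Nn^3)$ and $O(Nn^2)$ operations. If the state is measured in other coordinates than those of (3), converting it takes $O(n^2)$ operations per sampling instant. Companion forms can be badly conditioned, so other coordinates may be preferable in floating-point arithmetic. Any choice in which $A$ has $O(np)$ non-zero entries gives the bounds of Theorem 1.

## 4. MEMORY AND COMPUTATIONAL DEMAND

### 4.1 Memory demand

For $p\le n$ and under (3), the fixed data $A$, $B$, $\{T_j\}$, $\{V_j\}$ occupy $O(Nnp)$ numbers. Algorithm 1 needs another $O(Np+n)$ numbers as working memory.

### 4.2 Computational effort

The usual bound on the number of Fast Gradient iterations grows with $\sqrt{L/\mu}$, see Nesterov (2004). The next result gives Theorem 4 of Kögel and Findeisen (2011) with sharper growth rates. For stable or prestabilized plants and particular terminal weights, McInerney et al. (2020) obtain tight horizon-independent bounds by Toeplitz methods. We write $\rho(A)$ for the spectral radius.

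**Theorem 4.** *(Condition of the problem)* Fix the plant and the weights. Suppose that $P\ge0$, $R>0$ and $\begin{pmatrix}Q&S^T\\S&cR\end{pmatrix}\ge0$ for some $c<1$.

1. If $\rho(A)<1$, then $L$ is bounded independently of $N$.
2. If $\rho(A)=1$, then $L=O(N^{2n})$.
3. If $\rho(A)>1$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable, then $L\ge\gamma\rho(A)^{2N}$ for some $\gamma>0$ and all large $N$.
4. $\mu\ge(1-c)\lambda_{\min}(R)$.
5. $\mu$ is non-increasing in $N$.

The proof is in Appendix A.2 and is independent of Theorem 1.

### 4.3 Comparison with backward propagation

The costate method of Bertsekas (1995) gives

$$\boldsymbol\lambda_N=P\mathbf z_N,\qquad \boldsymbol\lambda_j=Q\mathbf z_j+S^T\mathbf v_j+A^T\boldsymbol\lambda_{j+1},\qquad \frac{\partial J}{\partial\mathbf v_i}=R\mathbf v_i+S\mathbf z_i+B^T\boldsymbol\lambda_{i+1}.$$

This is not yet Theorem 1. The costate depends on the states, and the product $Q\mathbf z_j$ generally costs $O(n^2)$ even when $A$ is sparse.

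One can reach (4) by the sweep technique of Bryson and Ho (1975). In the notation of Appendix A.1, this takes three steps:

1. Derive the costate equations.
2. Prove $\boldsymbol\lambda_{j+1}=Y_{j+1}\mathbf z_{j+1}+\mathbf s_j$ by backward induction.
3. Substitute this and (1) into the gradient and regroup.

Our proof needs only the first step, and only in the easy case without state weights, where it is the product rule. A single telescoping sum replaces the other two. The sum also explains the saving: once $Q$ and $P$ are gone, the states no longer drive the backward recursion.

## 5. EXAMPLE

We take an example small enough to check by hand. Let $n=p=1$, $N=3$, $A=2$, $B=P=Q=R=1$ and $S=0$. Let $\mathbf x_k=1$ and $\underline{\mathbf v}=(-1,1,-2)$, so that the states are $1,1,3,4$. Table 1 lists the quantities of Appendix A.1.

Table 1. Terms of the gradient.

| $i$ | $Y_i$ | $T_i$ | $V_i$ | $W_i$ | $V_i\mathbf v_i+T_i\mathbf z_i+W_i$ |
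|---|---|---|---|---|---|
| 0 | 85 | 42 | 22 | 2 | 22 |
| 1 | 21 | 10 | 6 | −4 | 12 |
| 2 | 5 | 2 | 2 | 0 | 2 |

The definition (2) gives $2J=33$, and (A.2) gives $2J=85-62+26-16=33$. Direct differentiation of (2) gives

$$\mathbf v_0+\mathbf z_1+2\mathbf z_2+4\mathbf z_3=22,\qquad \mathbf v_1+\mathbf z_2+2\mathbf z_3=12,\qquad \mathbf v_2+\mathbf z_3=2,$$

which agrees with the last column.

## 6. CONCLUSIONS

The gradient formula of Kögel and Findeisen follows from one telescoping sum and the product rule. For $p\le n$ and in sparse coordinates, both of their operation counts follow from the cost of multiplying the matrix $(A\;\;B)$ by a vector.

## Appendix A. PROOF OF THEOREMS 1 AND 4

### A.1 Proof of Theorem 1

Let $M=(A\;\;B)$ and $Y_N=P$. For $j=N-1,\dots,0$, define $Y_j,T_j,V_j$ as the blocks of the symmetric matrix

$$\begin{pmatrix}Y_j&T_j^T\\T_j&V_j\end{pmatrix}=\begin{pmatrix}Q&S^T\\S&R\end{pmatrix}+M^TY_{j+1}M. \tag{A.1}$$

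They do not depend on $\mathbf x_k$ or $\underline{\mathbf v}$. Evaluate both sides as quadratic forms at $(\mathbf z_j,\mathbf v_j)$. Since $M$ maps this vector to $\mathbf z_{j+1}$,

$$\tfrac12\mathbf z_j^TY_j\mathbf z_j+\mathbf v_j^TT_j\mathbf z_j+\tfrac12\mathbf v_j^TV_j\mathbf v_j=\ell_j+\tfrac12\mathbf z_{j+1}^TY_{j+1}\mathbf z_{j+1}.$$

Summing over $j$ cancels the terms in $Y_1,\dots,Y_{N-1}$ and leaves

$$J=\tfrac12\mathbf x_k^TY_0\mathbf x_k+\sum_{j=0}^{N-1}\Big(\tfrac12\mathbf v_j^TV_j\mathbf v_j+\mathbf v_j^TT_j\mathbf z_j\Big). \tag{A.2}$$

By (1), $\partial\mathbf z_j/\partial\mathbf v_i$ equals $A^{j-i-1}B$ for $j>i$ and is zero otherwise. The product rule therefore gives (4), with

$$W_i=B^T\mathbf s_i,\qquad \mathbf s_i=\sum_{j=i+1}^{N-1}(A^T)^{j-i-1}T_j^T\mathbf v_j. \tag{A.3}$$

Horner's rule evaluates all these sums:

$$\mathbf s_{N-1}=\mathbf 0,\qquad \mathbf s_{i-1}=A^T\mathbf s_i+T_i^T\mathbf v_i. \tag{A.4}$$

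Now let $p\le n$ and let (3) hold. Then $M$ has at most $3np$ non-zero entries, so a product of $M$ or $M^T$ with a vector costs $O(np)$.

A step of (A.1) takes $2n+p$ such products and one matrix addition, which is $O(n^2p)$. A step of (A.3) and (A.4) takes the products $M^T\mathbf s_i=(A^T\mathbf s_i,\,W_i)$ and $T_i^T\mathbf v_i$ and one vector addition, which is $O(np)$. Each recursion has at most $N$ steps. □

### A.2 Proof of Theorem 4

Set $\mathbf x_k=\mathbf 0$, so that $\underline{\mathbf v}^TH\underline{\mathbf v}=2J(\underline{\mathbf v})$. All norms are Euclidean or spectral. The assumptions give

$$2\ell_j\ge(1-c)\mathbf v_j^TR\mathbf v_j\ge0. \tag{A.5}$$

**1), 2)** The sequence $\underline{\mathbf z}=(\mathbf z_1,\dots,\mathbf z_N)$ is the convolution of $\underline{\mathbf v}$ with the matrices $A^jB$. The triangle inequality gives $\|\underline{\mathbf z}\|\le\sigma\|\underline{\mathbf v}\|$, where $\sigma=\sum_{j<N}\|A^jB\|$. Hence $L\le\kappa(1+\sigma^2)$, where $\kappa$ is the larger of the norms of the two weight matrices in (2).

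If $\rho(A)<1$, then $\sigma$ is bounded in $N$. If $\rho(A)=1$, the Jordan form gives $\|A^j\|=O(j^{n-1})$, so $\sigma=O(N^n)$.

**3)** Let $\mathbf w^*$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$. Stabilizability gives $\mathbf w^*B\ne0$, so there is a real unit vector $\mathbf u$ with $\mathbf w^*B\mathbf u\neq0$. For the input $\underline{\mathbf v}=(\mathbf u,\mathbf 0,\dots,\mathbf 0)$ we have

$$\|\mathbf z_N\|\ge\rho(A)^{N-1}|\mathbf w^*B\mathbf u|.$$

Put $C=Q^{1/2}$. For $1\le j<N$, (A.5) and $P\ge0$ give $\|C\mathbf z_j\|^2=2\ell_j\le2J\le L$. By detectability there is a $K$ with $\rho(A-KC)<1$. The states satisfy

$$\mathbf z_1=B\mathbf u,\qquad \mathbf z_{j+1}=(A-KC)\mathbf z_j+KC\mathbf z_j\quad(1\le j<N).$$

Therefore

$$\|\mathbf z_N\|\le\big(\|B\|+\|K\|\sqrt L\big)\sum_{j\ge0}\|(A-KC)^j\|.$$

The series converges and does not depend on $N$. Comparing the two bounds on $\|\mathbf z_N\|$ proves the claim.

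**4)** Sum (A.5) over $j$ and use $P\ge0$.

**5)** Since $\mathbf x_k=\mathbf 0$, putting a zero input in front of $\underline{\mathbf v}$ changes neither its norm nor its cost. Every Rayleigh quotient of $H$ for horizon $N$ therefore also occurs for horizon $N+1$. □
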